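\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\Rn}{\mathcal R^{\mathrm{nom}}}
\newcommand{\Rh}{\mathcal R^{\mathrm{hom}}}

\title{\bf On the Regret of Online Routing with Spatial Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the spatial locality model of Guragain and Sharma, each request of the online
traveling salesman problem appears within distance $\Delta$ of an online server. The
known guarantees let an algorithm lose a constant fraction of the optimal completion
time $T$. We ask how large this loss, the \emph{regret}, has to be. We consider
deterministic algorithms on infinite connected graphs of bounded degree with
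unit-length edges. If the server need not return to the origin, the optimal regret is
$\Theta(\sqrt T)$ on every such network, so the competitive ratio tends to $1$. If a
single server must return, and the network is periodic, there are three cases. The
regret is bounded on the line. It is $\Theta(T^{1/3})$ on every other one-dimensional
network once $\Delta$ exceeds a constant depending on the network. It is
$\Theta(\sqrt T)$ in dimension two and higher. Finally, for $k$ non-returning servers
on the line, with $T$ known and sufficiently large in terms of $k$ and $\Delta$, the
optimal regret is $\Theta(\sqrt{\Delta T/2^k})$ with absolute constants. No such
exponential gain is possible on the square grid.
\end{abstract}

\section{Introduction}
In the online traveling salesman problem ({\sc oTsp}), requests appear over time in a
metric space, and $k\ge1$ servers of unit speed have to visit them. The cost is the
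completion time. In the \emph{homing} version the servers must end at the origin, and
in the \emph{nomadic} version they may end anywhere. In online dial-a-ride
({\sc oDarp}), each request must also be carried to a destination.

Guragain and Sharma \cite{GS} introduced the \emph{spatial locality} model, in which a
request may appear only within distance $\Delta$ of the current position of a server.
For single-server nomadic {\sc oTsp} they give the competitive ratios
$\min\{2.41,2+\delta\}$ on arbitrary metrics and
$\min\{2.04,1+\frac{1+\delta}{1+\beta}\}$ on a line segment. Here $\delta$ is $\Delta$
divided by the diameter, and $\beta\le\frac12$ describes the position of the origin.
These ratios stay at or above $5/3$ however small $\Delta$ is. Thus the permitted loss
grows in proportion to the length of the schedule, although each single request can be
absorbed by a detour of length $2\Delta$. This suggests the following question.
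\emph{Under spatial locality, how fast does the loss against the offline optimum really
accumulate?}

We call the difference between the online and the optimal completion time the
\emph{regret}, and study its worst case over inputs with optimum at most $T$. On
networks it turns out to be sublinear. Its growth rate depends on the shape of the
network and on whether the server must return.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
{\bf Problem} & {\bf Network} & {\bf Optimal regret} & {\bf Condition}\\
\midrule
Nomadic {\sc oTsp}, fixed $k$ & any & $\Theta(\sqrt T)$ & \\
\midrule
Homing {\sc oTsp}, $k=1$ & line & at most $5\Delta$ & \\
 & other $1$-periodic & $\Theta(T^{1/3})$ & $\Delta\ge\Delta_0(G)$\\
 & $d$-periodic, $d\ge2$ & $\Theta(\sqrt T)$ & \\
\midrule
Nomadic {\sc oTsp}, $k\ge2$ & line & $\Theta(\sqrt{\Delta T/2^k})$
 & known $T\ge32k^48^k\Delta$\\
\midrule
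{\sc oDarp}, $k=1$ & line & at least $T/3$ & unrestricted rides\\
 & any & $O(\sqrt T)$ & bounded rides\\
\bottomrule
\end{tabular}
\caption{Regret of deterministic algorithms on infinite bounded-degree networks $G$
with unit edges. Hidden constants depend on the fixed parameters, except in
$\Theta(\sqrt{\Delta T/2^k})$, where they are absolute. {\sc oDarp} is uncapacitated.}
\label{tab}
\end{table}

\medskip\noindent{\bf Contributions.}
A network is an infinite connected graph of bounded degree with unit-length edges, and
all algorithms are deterministic. Table~\ref{tab} lists the results.
\begin{itemize}
\item On every network, both versions of {\sc oTsp} admit regret
$4\sqrt{\lambda T}+4\lambda$, where $\lambda$ bounds the total length of a ball of
radius $\Delta$. For the nomadic version the order $\sqrt T$ is optimal on every
network and for every fixed $k$. ({\bf Sections \ref{sec:model} and \ref{sec:lower}})
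\item For single-server homing {\sc oTsp} on periodic networks, the regret is bounded
on the line and is $\Theta(\sqrt T)$ in dimension at least two. On all other
one-dimensional networks, such as the ladder, it is $O(T^{1/3})$, and this is tight
once $\Delta$ exceeds a constant depending on the network.
({\bf Sections \ref{sec:lower} and \ref{sec:tsp}})
\item The square-root bound extends to uncapacitated {\sc oDarp} with a known bound on
the ride length. With unrestricted rides, the regret of one server is at least linear,
even on the line. ({\bf Section \ref{sec:darp}})
\item For $k\ge2$ nomadic servers on the line and known $T\ge32k^48^k\Delta$, the
optimal regret is between $\frac15\sqrt{\Delta T/2^k}$ and $15\sqrt{\Delta T/2^k}$. On
the square grid it is at least $\sqrt T/(10k)-O(k)$. ({\bf Section \ref{sec:k}})
\end{itemize}
These results concern long schedules. They do not improve strict competitive ratios on
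inputs with optimum $O(\lambda)$. In particular, they are consistent with the lower
bound of $2$ in \cite{GS}, which uses stars whose degree grows with the input.

\medskip\noindent{\bf Challenges and Techniques.}
While a server stands still, all new requests fall into one ball. A server that pauses
after releases therefore limits the rate at which unserved work can spread. This alone
gives the square-root bound, and the main work lies in deciding when one can do better.

A homing server can leave requests behind and collect them on its way back, at a
constant cost for each place where it does so. On one-dimensional networks we confine
these places to the ends of blocks. Balancing pause length, block length and the number
of blocks gives the exponent $1/3$. The matching adversary has to leave behind requests
that are costly online but free offline.

With several servers, we let guards watch the requests left behind. The difficulty is
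that a guard attracts new requests when it moves to serve its own. A potential function
shows that this needs to happen only a number of times independent of $T$.

\medskip\noindent{\bf Previous Work.}
The closest work is \cite{GS}. We use its model but none of its theorems. Without
locality, {\sc oTsp} was introduced in \cite{AFLST}, where the optimal homing ratio on
general metrics is shown to be $2$. On the line the optimal ratios are about $1.64$ for
homing and $2.04$ for nomadic {\sc oTsp} \cite{AFLST,Bjelde}. On the half-line the
nomadic ratio lies between $1.646$ and $1.75$ \cite{BDT}. For $k$ servers on the line
it lies between $1+\Omega(1/k)$ and $1+O(\log k/k)$ \cite{BS}. All these guarantees
allow linear regret. Ratios tending to $1$ are known under stochastic assumptions
\cite{JW}, whereas our inputs are adversarial. Fair \cite{Blom} and non-abusive
\cite{Krumke} adversaries restrict the motion of the offline server, which is
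unrestricted here.

We borrow several ideas. Replanning and deliberate waiting are standard
\cite{AFLST,AKR,Blom}. Answering a service with a new request appears in the lower
bounds of \cite{AABL,GS}. Our homing algorithm for the line applies the
move-right-if-necessary rule of \cite{Blom} to each half-line. The placement of guards
follows the binary recursion of Bennett's reversible pebbling \cite{Bennett}.

\section{Model}\label{sec:model}
A \emph{network} $G$ is an infinite connected simple graph of bounded degree whose
edges are segments of length $1$. Servers and requests may be at any point of an edge,
and $\dist$ is the shortest-path distance. The servers start at a vertex $o$ at time
$0$ and move in continuous time with speed at most $1$. The \emph{depth} of a point $y$
is $|y|=\dist(o,y)$. By K\H{o}nig's lemma, $G$ contains a geodesic ray from $o$.

An input $\sigma$ is a finite sequence of requests $(t,e)$. Such a request is revealed
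at time $t$ and is \emph{outstanding} until a server is at $e$ at some time $t'\ge t$.
The last release time is $t_{\max}$. The nomadic cost is the time of the last service.
The homing cost is the first time at which all requests have been served and all
servers are at $o$. We write $OL(\sigma)$ for the cost of an online algorithm $OL$, and
$OPT(\sigma)\ge t_{\max}$ for the offline optimum with the same release times and
number of servers. Algorithms know $G$ and the integer $\Delta\ge1$.

\begin{definition}[{\bf spatial locality} \cite{GS}]
An input $\sigma$ is \emph{$\Delta$-local} for $OL$ if, when $OL$ runs on $\sigma$,
every request $(t,e)$ is within distance $\Delta$ of some server at time $t$.
\end{definition}

\begin{definition}[{\bf regret}]
The \emph{regret of $OL$ at horizon $T$} is the supremum of $OL(\sigma)-OPT(\sigma)$
over the inputs that are $\Delta$-local for $OL$ and have $OPT(\sigma)\le T$. Its
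infimum over deterministic algorithms is denoted by $\Rn_k(T)$ for nomadic {\sc oTsp}
with $k$ servers, and by $\Rh(T)$ for homing {\sc oTsp} with one server.
\end{definition}

Our lower bounds thus hold even if $T$ is known. Among our algorithms, only that of
Section~\ref{sec:k} uses $T$. All upper bounds refer to $\Delta$-local inputs.

A network is \emph{$d$-periodic} if $\mathbb Z^d$ acts on it by automorphisms, freely
on the vertices and with finitely many vertex orbits. The line and the ladder are
$1$-periodic, and the square grid is $2$-periodic. Fix a representative of each orbit,
with $o$ among them. Let $H(v)\in\mathbb Z^d$ be the element that carries the
representative of $v$ to $v$. There is a constant $C\ge1$ such that all vertices $u,v$
satisfy
\begin{equation}\label{eq:qi}
\|H(u)-H(v)\|_1/C\ \le\ \dist(u,v)\ \le\ C(\|H(u)-H(v)\|_1+1).
\end{equation}
The left inequality holds because there are finitely many edge orbits. The right one
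follows by concatenating translates of finitely many fixed paths.

\subsection{Online Algorithm with Pauses}
Most of our algorithms have the following form. A \emph{pause} begins whenever a
request is released and no pause is in progress. No server moves during a pause, and
further releases do not prolong it. At its end the servers start a \emph{plan} that
completes the input seen so far. They abandon the plan if another pause begins. We
write $\tau_n$ for the starting time of the $n$-th pause.

Let $\lambda$ bound the total length of every closed ball of radius $\Delta$. It is
finite because the degree is bounded, and $\lambda=2\Delta$ on the line. A connected
part of $G$ of length $\lambda$ is covered by a closed walk of length $2\lambda$.

\begin{theorem}[{\bf {\sc oTsp} on any network}]\label{thm:pause}
For every network and every $k\ge1$, both versions of {\sc oTsp} have an algorithm with
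$OL(\sigma)\le t_{\max}+4\sqrt{\lambda t_{\max}}+4\lambda$.
\end{theorem}
\begin{proof}
All servers move together. The $n$-th pause lasts $2\lambda n$. The plan is a shortest
walk through the outstanding requests, ending at $o$ in the homing version. Let $W_n$
be its length, with $W_0=0$. One candidate is to cover the ball around the current
position, return, and resume the previous plan. Hence $W_n\le W_{n-1}+2\lambda\le
2\lambda n$. If the $n$-th pause is the last, then
$t_{\max}\ge\tau_n\ge\lambda n(n-1)$, so $n\le1+\sqrt{t_{\max}/\lambda}$. Finally,
$OL(\sigma)\le\tau_n+4\lambda n$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
Our adversaries build an input by simulating $OL$. Every prefix of that input is itself
$\Delta$-local, and $OL$ behaves identically on it until the next release. A
\emph{token} is a request that is replaced by a successor at the moment it is served,
and we then say that the token moves. Simultaneous events are handled one at a time. A
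request counts as outstanding until its service has been handled.

We say that the \emph{lag} at time $t$ is at most $\ell$ if offline servers can serve
the current prefix and be, at time $t+\ell$, where the online servers are at time $t$.

\begin{lemma}\label{lem:lag}
(a) If $m$ requests are outstanding and each was released within distance $\rho$ of a
server, then the lag is at most $2\rho m$.

(b) Suppose that at time $t$ the lag is at most $\ell$, a request at $y$ is
outstanding, and the current prefix $\sigma'$ has $OL(\sigma')-OPT(\sigma')\le R$. If
nothing more is released, then a nomadic algorithm serves $y$ by time $t+\ell+R$. A
single homing server that is at $z$ at time $t$ serves $y$ by time
$t+\ell+R+|z|-|y|$, and consequently
\begin{equation}\label{eq:key}
2(|y|-|z|)\ \le\ \dist(z,y)+|y|-|z|\ \le\ \ell+R .
\end{equation}
\end{lemma}
\begin{proof}
(a) The offline servers copy the online ones. At the release of each of the $m$
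requests, a nearby server goes there and back, and then continues with a delay. Delayed
visits still respect release times.

(b) In the nomadic version $OPT(\sigma')\le t+\ell$. In the homing version
$OPT(\sigma')\le t+\ell+|z|$, and $OL$ needs time $|y|$ after serving $y$. That service
cannot occur before $t+\dist(z,y)$.
\end{proof}

\begin{theorem}[{\bf nomadic lower bound}]\label{thm:nom}
On every network and for every $k\ge1$,
\[\Rn_k(T)\ge\sqrt{\Delta T/2^{k+3}}-(4k+3)\Delta .\]
\end{theorem}
\begin{proof}
Let $L=\lfloor\sqrt{T/(2^{k+3}\Delta)}\rfloor$ and $E=(4k+2)\Delta$. It suffices to
rule out regret $R<L\Delta-E$, so suppose $OL$ achieves this. Then $L\ge1$. Fix a
geodesic ray from $o$, and call its vertex of depth $i\Delta$ \emph{site} $i$. Put
$L_q=2^{k+1-q}L$ for $0\le q\le k+1$.

Each token has an index and a target. The first token appears at time $0$ at site $1$,
with index $0$ and target $L_0$. A token served away from its target moves one site
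towards it. A token served at its target $c$ \emph{splits} into two sibling tokens at
sites $c-1$ and $c+1$. A \emph{class} is either a pair of current tokens that are
siblings, or a current token with no current sibling. If there are $q$ classes just
after a split, the two new tokens get index $q$ and targets $c-L_q$ and $c+L_q$,
respectively. We stop as soon as there are $k+1$ classes. So there are never more than
$2k+1$ tokens, and the lag is at most $E$.

Splitting a member of a pair adds one class, and any other split leaves the number of
classes unchanged. Hence the index of a token exceeds that of its parent. All proper
descendants of a token of index $q$ therefore stay within
$L_{q+1}+\dots+L_{k+1}=L_q-L$ sites of its target. In particular, all sites used are
positive. Now take two current tokens that are not siblings, and let their last common
ancestor split at $c$. They lie on opposite sides of $c$, and at least one is a proper
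descendant of a child of that ancestor. So they are at least $L$ sites apart.

A token of index $q$ accounts for at most $L_q$ requests. After the $i$-th split there
are at least $\lceil(i+1)/2\rceil$ classes. The total number of requests is thus at most
\[L_0\Bigl(1+2\sum_{i\ge1}2^{-\lceil(i+1)/2\rceil}\Bigr)=4L_0=2^{k+3}L.\]
By induction, the $j$-th request is released by time $(j-1)L\Delta$. Indeed, the prefix
then has optimum at most $(j-1)L\Delta+E\le 2^{k+3}L^2\Delta\le T$. By
Lemma~\ref{lem:lag}, some token is served within further time $E+R<L\Delta$.

So the construction stops at some time $t$, with $OPT(\sigma)\le t+E\le T$. There are
then $k+1$ outstanding requests at pairwise distance at least $L\Delta$. Some server
must serve two of them, so $OL(\sigma)\ge t+L\Delta$, a contradiction.
\end{proof}

Theorems~\ref{thm:pause} and~\ref{thm:nom} give $\Rn_k(T)=\Theta(\sqrt T)$ on every
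network, for fixed $k$ and $\Delta$. A homing server can collect requests along a ray
on its way back, so the next construction uses branching vertices.

\begin{theorem}[{\bf homing lower bound with branching}]\label{thm:cube}
Let $h\ge1$ be an integer such that every vertex of $G$ is within distance $h-1$ of a
vertex of degree at least $3$. If $\Delta\ge4h+4$ and
$L=\lfloor(T/17)^{1/3}\rfloor\ge48(h+1)$, then $\Rh(T)\ge L$.
\end{theorem}
\begin{proof}
Put $\mu=2h+2$, so that $\mu\ge4$ and $L\ge24\mu$. Let $s_i$ be the vertex of depth
$i\mu$ on a geodesic ray from $o$. A vertex and three of its neighbors have at most
three different depths. Hence there is a \emph{pair} $Q_i$ of distinct vertices of
equal depth, at distance at most $2$ from each other and at most $h$ from $s_i$. Pairs
with different indices have different depths.

\emph{Construction.} A token, the \emph{lure}, starts at time $0$ and moves through
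$s_1,\dots,s_L$. Then come $L$ phases, labeled $c=L,2L,\dots,L^2$. Phase $c$ begins
with the server at $s_c$. The lure moves through $s_{c+1},\dots,s_{c+L}$ and then
\emph{oscillates}: it moves $L$ more times through $s_{c+L-1},s_{c+L}$. Its last
service ends the phase.

At the start of phase $c$ we also release both vertices of $Q_{c-1}$. Whenever the
server visits a vertex of the most recent pair $Q_i$, we call this a \emph{hit} and
release both vertices of $Q_{i-1}$. The most recent pair at the end of a phase is its
\emph{mark}. Every release is within distance $2\mu\le\Delta$ of the server.

Suppose that $OL$ has regret less than $L$. The next four claims are proved together by
induction over the events. Thus each phase starts with lag $0$ (for the first phase, by
Lemma~\ref{lem:lag}(a)), and each prefix to which we apply Lemma~\ref{lem:lag}(b) is
already known to have optimum at most $T$.

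\emph{Claim 1: a phase has fewer than $L/2$ hits, and the lag stays below $2L$.} After
$x$ hits in phase $c$, the lag is at most $4x+12\mu$. To see this, copy $OL$ from the
start of the phase. At each hit, visit the other vertex of the pair and return. Also
make a detour of length at most $4\mu$ at the release of the current lure and of each
vertex of the current pair.

Let the lure be at $s_b$, so $b\ge c+1$. At the $x$-th hit, before the next pair is
released, the server has depth at most $(c-x)\mu+h\le b\mu-4x$. By \eqref{eq:key},
$8x<L+4x+12\mu$. Hence $4x<L+12\mu\le3L/2$, and the lag is below $L+24\mu\le2L$. In
particular, all pairs of phase $c$ have indices strictly between $c-L$ and $c$.

\emph{Claim 2: there is no hit during the oscillation, and marks stay outstanding.} By
\eqref{eq:key} and Claim~1, the server has depth more than $b\mu-3L/2$ while the lure
is at $s_b$. From the oscillation of phase $c$ onwards we have $b\ge c+L-1$, so this
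depth exceeds $c\mu$. All pairs of phase $c$ have depth less than $c\mu$.

\emph{Claim 3: each phase ends with lag $0$.} Let the oscillation start at time $t_1$.
Its last request is released at a time $t_2\ge t_1+(2L-1)\mu$, with the online server
at $s_{c+L-1}$. By Claim~1, an offline server can serve all requests that precede the
oscillation and reach $s_{c+L-1}$ by time $t_1+2L+\mu\le t_2$. It waits there until
$t_2$ and then goes to $s_{c+L}$, arriving no later than $OL$. By Claim~2, it has then
served everything.

\emph{Claim 4: every prefix has optimum at most $T$.} At each release the server has
depth at most $(b+1)\mu$, where $s_b$ is the position of the lure. By
Lemma~\ref{lem:lag}(b), the next hit or service of the lure follows within time
$3L+\mu\le4L$. There are at most $L+L(3L+L/2)\le4L^2$ such events. The optimum is
therefore at most $16L^3+2L+(L^2+L+1)\mu\le17L^3\le T$.

Let the last phase end at time $t$ with the server at $z$. By Claim~3,
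$OPT(\sigma)\le t+|z|$. There are $L$ outstanding marks, at distinct depths below
$|z|$. On its way home $OL$ visits a vertex of each depth $0,\dots,|z|$, and two
vertices of $L$ of these depths. Hence $OL(\sigma)\ge t+|z|+L$, a contradiction.
\end{proof}

\begin{theorem}[{\bf homing lower bound in higher dimension}]\label{thm:plane}
On every $d$-periodic network with $d\ge2$, and for every $\Delta\ge1$,
$\Rh(T)=\Omega(\sqrt T)$.
\end{theorem}
\begin{proof}
We use two coordinates of $\mathbb Z^d$. For large $n$, let $s=(n,n)\cdot o$ and
$F=|s|\ge2n/C$. Let $A$ be a walk from $s$ to $o$ through the vertices $p\cdot o$,
where $p$ runs over the lattice points on the top and left sides of $[0,n]^2$, and
consecutive vertices are joined by shortest paths. Define $B$ likewise from the right
and bottom sides. Both walks have length at most $4Cn$.

Put $\eta=1/(4C^3)$. We claim that if $a\in A$ and $b\in B$ have
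$\dist(a,b)\le\eta n$, then $b$ is within distance $F/3$ of $o$ or of $s$. Indeed, $a$
and $b$ are within $2C$ of vertices $p\cdot o$ and $p'\cdot o$ as above, and
\eqref{eq:qi} gives $\|p-p'\|_1\le C(\eta n+4C)<n$. So $p$ and $p'$ lie on sides that
meet at $(0,0)$ or at $(n,n)$, and $p'$ is within $\|p-p'\|_1$ of that corner. By
\eqref{eq:qi}, $b$ is within $C^2\eta n+O(1)\le F/3$ of $o$ or $s$.

The adversary leads the server to $s$ with a token that moves edge by edge along a
shortest path. Then two tokens move edge by edge from $s$, one along $A$ and one along
$B$. We stop when one of these two is first served at depth at most $F/3$. The lag is
always at most $4$. Suppose that $OL$ has regret $R\le\eta n-6$ at horizon $Kn^2$.
There are $O(n)$ services, and by Lemma~\ref{lem:lag}(b) each follows the previous one
within time $O(n)$. So for a suitable constant $K=K(G)$, induction shows that the
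construction stops and that every prefix has optimum at most $Kn^2$.

By symmetry, let the token on $A$ cause the stop, and let the other token then be at
$b$. We show that $|b|\ge2F/3-1$. If that token was never served, $b$ is adjacent to
$s$. Otherwise it was last served at a neighbor $b_0$ of $b$ with $|b_0|>F/3$. Let $a$
be the position of the token on $A$ at that moment. Applying \eqref{eq:key} at this
service and at the next one, which takes place at $a$, gives
\[\dist(b_0,a)+|a|-|b_0|\le R+4,\qquad \dist(a,b)+|b|-|a|\le R+4 .\]
Adding these yields $\dist(a,b_0)\le R+5\le\eta n$. By the claim, $b_0$ is within $F/3$
of $s$, so $|b|\ge2F/3-1$.

At the stop, \eqref{eq:key} now gives $2(F/3-1)\le R+4$. Hence $4n/(3C)\le\eta n$,
which is false. Taking $n=\lfloor\sqrt{T/K}\rfloor$ proves the theorem.
\end{proof}

\section{Single-server Online TSP}\label{sec:tsp}
The nomadic growth rate is settled by Theorems~\ref{thm:pause} and~\ref{thm:nom}. This
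section gives the homing algorithms that improve on Theorem~\ref{thm:pause}.

\subsection{Algorithm on Line Metric}
The server makes no pauses. At $x\ne0$, it moves outwards if an outstanding request
lies farther out on its side of the origin, and inwards otherwise. At the origin, it
leaves towards an outstanding request if there is one.

\begin{theorem}[{\bf homing {\sc oTsp} on line metric}]\label{thm:line}
This algorithm satisfies $OL(\sigma)\le OPT(\sigma)+5\Delta$.
\end{theorem}
\begin{proof}
When the server is at $x$, all outstanding requests lie in
$[\min\{x,0\}-\Delta,\max\{x,0\}+\Delta]$. Releases preserve this property, and an end
of the interval moves inwards only when no request lies beyond the server on that side.
So if the server is at $x$ at time $t_{\max}$, then
$OL(\sigma)\le t_{\max}+|x|+4\Delta$. The last request gives
$OPT(\sigma)\ge t_{\max}+|x|-\Delta$.
\end{proof}

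\subsection{Algorithm on Strips}
A network is a \emph{strip} if it contains a two-way infinite geodesic, the
\emph{spine}, such that every point is within some fixed distance $h$ of it. For $o$
and for each request, choose a nearest point of the spine, its \emph{foot}, and a
shortest path to the foot, its \emph{spur}. A spur meets the spine only at the foot.
Identify the spine with $\mathbb R$ so that the foot of $o$ is $0$.

Put $a=\Delta+2h$. Divide the spine into the segments $S_0=[-a,a]$,
$S_j=[aj^2,a(j+1)^2]$ and $S_{-j}=-S_j$, for $j\ge1$. A request belongs to \emph{block}
$j$ if its foot is in $S_j$, with ties going to the smaller $|j|$. A neighboring block
$j'=j\pm1$ is \emph{outer} if $|j'|>|j|$ and \emph{inner} otherwise. Let $Z_j$ be the
union of $S_j$ and the spurs of all requests released so far in block $j$. We also put
the spur of $o$ into $Z_0$.

The server keeps a current block $j$, initially $0$, and is always in $Z_j$. The $n$-th
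pause lasts $\sqrt n$. The plan repeats the following steps.
\begin{enumerate}
\item If an outer neighbor of $j$ has an outstanding request, let $j'$ be such a
neighbor. Otherwise let $j'$ be the inner neighbor, or leave $j'$ undefined if $j=0$.
\item Follow a shortest walk within $Z_j$ that serves the outstanding requests of block
$j$ and ends at the common endpoint of $S_j$ and $S_{j'}$. If $j'$ is undefined, end at
$o$ instead.
\item Stop if $j'$ is undefined. Otherwise set $j:=j'$.
\end{enumerate}

\noindent{\bf Analysis of the Algorithm.} Constants below depend on $G$ and $\Delta$.

\begin{lemma}\label{lem:strip}
Let $j$ be the current block and $n$ the number of pauses begun so far.
(a) Every outstanding request of a block $i\ne j$ has its foot within $a$ of an end of
$S_i$, and $\min\{j,0\}-1\le i\le\max\{j,0\}+1$.
(b) $|j|\le\sqrt n$.
\end{lemma}
\begin{proof}
(a) The server is within $h$ of a point of $S_j$, and the foot of a new request is
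within $h+\Delta+h=a$ of that point. Every segment is longer than $a$, so releases
preserve (a). The server leaves a block only when that block has no outstanding
request. It moves to the inner neighbor only when the outer neighbor has none either.
So changes of block also preserve (a).

(b) Let $I$ be the convex hull in the spine of $0$ and all feet chosen so far. The
server enters an outer neighbor only if that block has received a request. Hence every
common endpoint that it heads for lies in $I$. The part of $S_j$ outside $I$ is a dead
end of $Z_j$, which no shortest walk enters. So the server is always in $I$ or on a
spur with foot in $I$, and each pause extends $I$ by at most $a$ on each side. Thus
$aj^2\le an$.
\end{proof}

\begin{theorem}[{\bf homing {\sc oTsp} on strips}]\label{thm:strip}
On every strip and for every $\Delta\ge1$, the algorithm satisfies
$OL(\sigma)\le OPT(\sigma)+O(1+t_{\max}^{1/3})$.
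\end{theorem}
\begin{proof}
Let the $n$-th pause be the last, and let $j$ be the current block during it. By
symmetry assume $j\ge0$. Since the degree is bounded, the connected set $Z_i$ has total
length $O(|i|+1)$. So any execution of Step~2 in block $i$ takes time $O(|i|+1)$.

If $j=0$, Lemma~\ref{lem:strip}(a) shows that the last plan has at most five
iterations, all in blocks $-1,0,1$. It then takes time $O(1)$.

If $j\ge1$, the plan visits block $j$, possibly followed by $j+1$ and $j$ again. It
continues with $j-1,\dots,0$, possibly followed by $-1$ and $0$ again. The iterations
in blocks $j$, $j+1$, $0$ and $-1$ take time $O(j)$ in total. For $0<i<j$, the server
passes from one end of $S_i$ to the other. By Lemma~\ref{lem:strip}(a), the outstanding
requests of block $i$ lie in two connected parts of $Z_i$ of length $O(1)$, one at each
end. This iteration therefore takes the length of $S_i$ plus $O(1)$.

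In both cases $OL(\sigma)\le t_{\max}+\sqrt n+aj^2+O(j+1)$. The last request has depth
at least $aj^2-O(1)$, so $OPT(\sigma)\ge t_{\max}+aj^2-O(1)$. By
Lemma~\ref{lem:strip}(b), the difference is $O(\sqrt n)$. Finally,
$t_{\max}\ge\tau_n\ge\sum_{i<n}\sqrt i\ge\frac23(n-1)^{3/2}$.
\end{proof}

\subsection{Periodic Networks}
\begin{theorem}[{\bf homing {\sc oTsp} on periodic networks}]\label{thm:tri}
Let $G$ be $d$-periodic and let $\Delta\ge1$ be fixed.
\begin{enumerate}
\item[(i)] If $G$ is the line, then $\Rh(T)\le5\Delta$.
\item[(ii)] If $d=1$ and $G$ is not the line, then $\Rh(T)=O(T^{1/3})$. There is a
constant $\Delta_0(G)$ such that $\Rh(T)=\Theta(T^{1/3})$ whenever
$\Delta\ge\Delta_0(G)$.
\item[(iii)] If $d\ge2$, then $\Rh(T)=\Theta(\sqrt T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Theorem~\ref{thm:line}, and (iii) follows from Theorems~\ref{thm:pause}
and~\ref{thm:plane}.

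For (ii), we first show that $G$ is a strip. Translate longer and longer geodesics so
that their middle vertices are orbit representatives. K\H{o}nig's lemma then gives a
two-way infinite geodesic $(p_i)_{i\in\mathbb Z}$. By \eqref{eq:qi}, consecutive values
$H(p_i)$ differ by at most $C$, while $|H(p_i)-H(p_{i'})|\ge|i-i'|/C-1$. So $H(p_i)$
tends to $+\infty$ or $-\infty$ at each end. The two signs differ, since otherwise
arbitrarily distant indices would have values within $C$ of each other. Hence every
integer is within $C$ of some $H(p_i)$, and every vertex is within $C(C+1)$ of the
geodesic. Theorem~\ref{thm:strip} gives the upper bound.

As $G$ is connected and is not equal to this geodesic, it has a vertex of degree at
least $3$. Every vertex is within bounded distance of a translate of that vertex, so
Theorem~\ref{thm:cube} gives the lower bound.
\end{proof}

\section{Single-server Online DARP}\label{sec:darp}
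A ride is served by visiting its source after its release, and later its destination.
As in \cite{GS}, capacity is unlimited and only the source has to be local.

\begin{theorem}[{\bf nomadic and homing {\sc oDarp}}]
(a) Suppose that all rides have length at most a known constant $\rho$. Then the bound
of Theorem~\ref{thm:pause} holds on every network, with $\lambda$ replaced by twice a
bound on the length of the balls of radius $\Delta+\rho$.
(b) With unrestricted rides on the line, every deterministic single-server algorithm
has regret at least $T/3$, for every $\Delta$.
\end{theorem}
\begin{proof}
(a) Covering the ball of radius $\Delta+\rho$ twice serves all rides released during
one pause. The rest of the proof of Theorem~\ref{thm:pause} is unchanged.

(b) Let $X=T/6$. At time $0$, release rides from $0$ to $X$ and from $0$ to $-X$. By
symmetry, let the server reach $X$ first, and let $t\ge2X$ be the time of its next
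visit to $0$. If $t>4X$, release nothing more. The nomadic cost exceeds $5X$ against an
optimum of $3X$, and the homing cost exceeds $6X$ against $4X$.

If $t\le4X$, release a ride from $0$ to $X$ at time $t$. An offline server visits $-X$
first and leaves $0$ for $X$ at time $t$. Its nomadic cost is $t+X$ and its homing cost
is $t+2X\le T$. The online server must still visit both $X$ and $-X$, so it pays at
least $2X$ more in either version.
\end{proof}

\section{$k>1$ Server Extensions}\label{sec:k}
We now show that on the line, the factor $2^{-k/2}$ in Theorem~\ref{thm:nom} is the
right one.

\begin{theorem}[{\bf nomadic {\sc oTsp} on line metric with $k>1$ servers}]
\label{thm:k}
On the line, for $k\ge2$ and $T\ge32k^48^k\Delta$,
\[\tfrac15\sqrt{\Delta T/2^k}\ \le\ \Rn_k(T)\ \le\ 15\sqrt{\Delta T/2^k}.\]
The algorithm for the upper bound is given $T$.
\end{theorem}

To describe the algorithm, rescale space and time so that $\Delta=1$. Put
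\[m=k-1,\qquad w=\sqrt{8T/2^k},\qquad r=m2^m+2 .\]
The assumption on $T$ gives $(6m+4)r\le3k^22^k\le w$. Every pause lasts $w$. An input
with $t_{\max}\le T$ therefore causes $N\le T/w+1<2^{m-1}w$ pauses. The servers will
never leave the convex hull of the origin and the released requests. Each pause extends
this hull by at most $1$ on each side, so all requests lie in $[-N,N]$.

Divide $[-2^{m-1}w,2^{m-1}w]$ into $2^m$ closed \emph{cells} of length $w$. For
$0<j<2^m$, the \emph{boundary} $b=(j-2^{m-1})w$ has \emph{rank} $i$ if $2^{i-1}$ is the
largest power of two dividing $j$. Put $J(b)=[b-2^{i-1}w,\,b+2^{i-1}w]$. For each cell
and each rank $i\in\{1,\dots,m\}$, exactly one boundary $b$ of rank $i$ has the cell
inside $J(b)$. These $m$ intervals are nested in the order of their ranks.

One server is the \emph{leader}. It keeps a \emph{current cell} that contains it,
initially $[0,w]$. The other servers are \emph{guards} $1,\dots,m$. Guard $i$ is either
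\emph{free}, in which case it moves with the leader, or \emph{posted} at a boundary of
rank $i$, called its \emph{post}. A posted guard need not be standing at its post.
Initially all guards are free.

Each outstanding request has an owner, chosen at its release as follows.
\begin{itemize}
\item If it is within distance $1$ of the leader and in the current cell, the leader
owns it.
\item If it is within distance $1$ of the leader but beyond an endpoint $b$ of the
current cell, it is owned by guard $i$, where $i$ is the rank of $b$. If that guard is
free, it becomes posted at $b$.
\item Otherwise the request is within distance $1$ of a posted guard, and such a guard
owns it.
\end{itemize}
The plan has three steps.
\begin{enumerate}
\item All posted guards walk to their posts, while the leader waits.
\item The leader serves its own requests by a shortest walk. Then, while some guard is
posted, it repeats the following for the post $b$ of least rank.
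\begin{enumerate}
\item It walks to $b$, updating the current cell at each other boundary that it passes.
\item At $b$, it changes the current cell to the other cell adjacent to $b$. It takes
over the requests of the guard at $b$ that lie in this cell. The guard becomes free if
it has no requests left.
\item It serves its own requests by a shortest walk.
\end{enumerate}
Time spent in (a) at distance more than $2r$ from $b$ is called \emph{long travel}.
Step~2 is \emph{aborted} as soon as the present plan has accumulated $w$ units of long
travel.
\item After an abort, all posted guards simultaneously serve their own requests by
shortest walks.
\end{enumerate}

\noindent{\bf Analysis of the Algorithm.} We first check that the required guard is
never busy elsewhere.

\begin{lemma}\label{lem:posts}
The current cell lies in $J(b)$ for every post $b$. Hence, if a boundary $b$ of rank
$i$ is an endpoint of the current cell, guard $i$ is free or posted at $b$.
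\end{lemma}
\begin{proof}
The inclusion holds when a post is created. The current cell changes only in Step~2,
where it stays inside $J(b)$ for the post $b$ of least rank. By nesting, it stays
inside the intervals of all other posts. The second statement follows from the
uniqueness of the interval of rank $i$ containing the cell.
\end{proof}

The next lemma is the main step. It confines the guards to a radius independent of $T$.

\begin{lemma}\label{lem:radius}
There are at most $m2^m$ aborts in the whole run. Every posted guard, and every request
that it owns, is always within distance $r$ of its post.
\end{lemma}
\begin{proof}
After $u$ aborts, each posted guard is within $u+1$ of its post, and its requests are
within $u+2$. Indeed, a newly posted guard is within $1$ of its post. By
Lemma~\ref{lem:posts}, each of its new requests is within $1$ of the post or of the
guard. Finally, the guard moves away from its post only in Step~3, and only to requests
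released before the latest abort. It therefore suffices to prove that $u\le m2^m$ at
the $u$-th abort, assuming inductively that the radius bound $r$ has held until then.

For $1\le i\le m$, let $K_i$ be the convex hull of the leader, its requests, and the
positions, posts and requests of the posted guards among $1,\dots,i$. Let $|K_i|$ be
its length, and define
\[\Psi=\sum_{i=1}^m\max\{|K_i|-2r,\,0\}.\]
Initially $\Psi=0$. During a pause no server moves, and every point added to $K_i$ is
within $1$ of a server that was in $K_i$ when the pause began. So a pause increases
$\Psi$ by at most $2m$.

We claim that $\Psi$ never increases during a plan. A server that walks to its own
requests or its own post stays inside every hull in which it is counted. It remains to
consider Steps 2(a) and 2(b), for a post $b$ of rank $j$. For $i\ge j$, the hull $K_i$
already contains $b$ and the requests taken over, so it does not grow. For $i<j$, it is
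a single point during 2(a) and has length at most $r$ after 2(b), so its term stays
zero. This proves the claim.

During long travel, $K_j$ contains $b$, and all its defining points other than the
leader are within $r$ of $b$. The leader is farther than $2r$ from $b$ and approaches
it at unit speed. So $\Psi$ decreases at rate at least $1$. Each abort requires $w$
units of long travel in its own plan. As $\Psi\ge0$, we get $uw\le2mN\le m2^mw$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
Consider the last plan. By Lemma~\ref{lem:radius}, Step~1 takes time at most $r$. The
leader's requests lie in one cell, so its first walk takes at most $2w$. Since $r<w$,
the requests of a guard lie in the two cells adjacent to its post. The guard is thus
free after at most two iterations of the loop, and there are at most $2m$ iterations.
Each takes at most $3r$ apart from long travel, and long travel totals at most $w$.

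If Step~2 is not aborted, it serves everything. If it is aborted, the leader owns no
request, and Step~3 serves the rest in time at most $3r$. The plan therefore takes at
most $3w+(6m+4)r\le4w$. Adding the last pause gives
$OL(\sigma)\le t_{\max}+5w\le OPT(\sigma)+15\sqrt{T/2^k}$. Undoing the scaling gives
the upper bound.

For the lower bound, the assumption on $T$ gives
$(4k+3)\Delta\le\frac18\sqrt{\Delta T/2^k}$. Since $1/\sqrt8-1/8>1/5$,
Theorem~\ref{thm:nom} completes the proof.
\end{proof}

In two dimensions the adversary has room to separate its tokens, and the exponential
gain disappears.

\begin{theorem}[{\bf nomadic {\sc oTsp} on the square grid}]
On the square grid, $\Rn_k(T)\ge\sqrt T/(10k)-(6k+3)$ for all $k\ge1$ and $\Delta\ge1$.
\end{theorem}
\begin{proof}
Let $L=\lfloor\sqrt T/(10k)\rfloor$, and suppose that the regret is less than
$L-(6k+2)$. Number the tokens $1,2,\dots$ in order of creation, and regard
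$o=(0,0)$ as the target of a parent $0$ of token $1$. Token $j$ with parent $i$ moves
edge by edge from $(iL,iL)$ along a row to $(jL,iL)$, and then along a column to its
target $(jL,jL)$. When served there, it splits into two. We stop when there are $3k+1$
tokens, so the lag is at most $6k+2$.

At most $6k+1$ tokens are created, with at most $2(6k+1)^2L\le98k^2L$ requests in
total. As in Theorem~\ref{thm:nom}, consecutive releases are less than $L$ apart in
time, and every prefix has optimum at most $98k^2L^2\le T$.

Each of the rows is used by at most two tokens and each of the columns by one. A set of
diameter less than $L$ meets at most one such row and one such column, so it contains
at most three tokens. Some server must serve four of the final tokens, which takes time
at least $L$. The regret is thus at least $L-(6k+2)$, a contradiction.
\end{proof}

\section{Concluding Remarks}
On bounded-degree networks, spatial locality makes {\sc oTsp} asymptotically
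$1$-competitive, and the remaining loss reflects the geometry of the network. The
reason is that the servers control where requests may appear. As in \cite{GS}, the
benchmark is the optimum for the input that actually occurred, so the bounds do not say
that pausing increases the number of customers served per unit of time.

Several questions remain open. Theorem~\ref{thm:tri}(ii) does not determine the regret
for $\Delta<\Delta_0(G)$. We have not classified the homing regret on non-periodic
networks or with several servers. It would also be interesting to attain
Theorem~\ref{thm:k} without knowing $T$, and to find the regret when $k$ is too large
for that theorem to apply.

\end{document}
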